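# The Minimax Error of Support Estimation under Non-uniform Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every bit of a dataset with $n$ tuples and $d$ items is flipped independently, item $i$ being kept with probability $p_i>1/2$. The RE algorithm of Xia, Yang, Chi and Muntz estimates itemset supports from such data without bias. Its worst-case variance for a $k$-itemset is a sum of terms of orders $1,\dots,k$, and grows exponentially with $k$.

In this paper, we determine how far RE can be improved when the squared error is averaged over all $k$-itemsets and the dataset is worst-case. Let $n=d^{\alpha+o(1)}$ for a non-integer $\alpha>0$, and let $k$ and $\max_i 1/(2p_i-1)$ be $d^{o(1)}$. We prove that the minimax error equals the variance formula of RE cut off after order $\lceil\alpha\rceil$, up to an additive $o(n)$. In particular, it is polynomial in $k$. The optimal estimator takes exponential time. We also give a polynomial-time estimator whose error in this regime is polynomial in $k$, with a larger exponent.

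## 1 Motivation

Xia et al. [18] let each attribute have its own randomization factor. They compute unbiased support estimates by a recursion called RE, and prove that raising a factor never increases the variance. Their experiments also show a weakness of the approach. With every factor equal to 0.7, RE finds none of the frequent itemsets of size seven or more in their synthetic dataset.

It is natural to ask whether the deterioration with itemset size is caused by the randomization or by the estimator. RE estimates the support of an itemset from the columns of that itemset alone. A miner, however, holds all $d$ columns and wants many supports. All of these supports come from the same $nd$ bits, so they cannot vary freely.

We find the exact value of this constraint. Let $v_i=p_i(1-p_i)/(2p_i-1)^2$, and let $\bar v$ be the mean of the $v_i$. Fix $k$, keep the factors bounded away from $1/2$, and let $d\to\infty$ with $n=d^{\alpha+o(1)}$ for a non-integer $\alpha>0$. The worst-case squared error, averaged over $k$-itemsets and divided by $n$, is then

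$$\sum_{m=1}^{k}\binom km\bar v^{\,m}+o(1)\ \text{ for RE},\qquad \sum_{m=1}^{\lceil\alpha\rceil}\binom km\bar v^{\,m}+o(1)\ \text{ for the best estimator.}$$

Our contributions are the following. Here $\gg$ and $\ll$ require a gap polynomial in $k$, in $\max_i1/(2p_i-1)$, and in the inverse of the additive tolerance.

1) If $n\gg d^{j-1}$, no estimator avoids the terms of order at most $j$ (Theorem 1).

2) If $n\ll d^{j}$, an exponential-time post-processing of RE avoids all terms of higher order, on every dataset (Theorem 2).

3) If $n\le d^j$ and $k^2\le d$, a polynomial-time estimator has error polynomial in $k$, of degree at most $4j$ (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 decomposes the error of RE, and Section 5 introduces our estimator. Section 6 proves the matching bounds. Section 7 gives the polynomial-time variant, and Section 8 concludes.

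## 2 Related Work

RE extends the MASK estimator [14] to non-uniform factors. For one prescribed itemset, strong lower bounds are known. Amorino and Gloter [1] find the minimax rate, up to constants, for a joint moment of separately privatized coordinates. It involves the product of all their privacy parameters. Results on population recovery [5], [13] show that, for a fixed common factor below 1 and a small fixed accuracy, one $k$-itemset requires $\exp(\Theta(k^{1/3}))$ samples. Thus some averaging over itemsets is necessary for a bound polynomial in $k$.

Making noisy answers consistent with a dataset is a standard technique [2]. The projection mechanism of Nikolov, Talwar and Zhang [12] uses it to reduce the average squared error, and our estimator is a restricted and penalized form of that mechanism. Błasiok et al. [3] apply projection to local randomizers designed for the queries, and obtain optimality up to constants at constant error. Ghazi et al. [6] and Boedihardjo et al. [4] bound the average error of $k$-way marginals when a curator sees the true data. In our problem the randomization is prescribed, and we seek the leading constant of the error. To our knowledge, neither this constant nor its polynomial growth in $k$ was known.

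Our lower bound uses the van Trees method [8]. The scale $n\approx d^{k-1}$ also appears in reconstruction attacks on marginals [11], and staircases at integer powers of $d$ occur in kernel regression [7]. Our polynomial-time estimator combines three existing ideas: fitting a bounded matrix to randomized responses [9], graph norms [10], and higher-order bias correction [15].

## 3 Problem Definition

Let $\mathcal D$ be a dataset with tuples $x_1,\dots,x_n\in\{0,1\}^d$. For a vector $c$ and a set of items $J$, write $c^J=\prod_{i\in J}c_i$. The support of an itemset $I$ is $S_I=\sum_t x_t^I$.

Each item has a known randomization factor $p_i\in(1/2,1]$. The miner sees a dataset $\mathcal D'$ with tuples $y_t$. Independently for all $t$ and $i$, the bit $y_{ti}$ equals $x_{ti}$ with probability $p_i$ and $1-x_{ti}$ otherwise.

Fix $k\le d$, and let $\operatorname{avg}_I$ denote the average over all $k$-itemsets. For vectors indexed by $k$-itemsets, put $\langle U,V\rangle=\operatorname{avg}_I U_IV_I$ and $\|U\|^2=\langle U,U\rangle$.

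**Definition 1** *The **risk** of an estimator $\hat S=\hat S(\mathcal D')$ and the **minimax risk** are*
$$\mathcal R(\hat S)=\max_{\mathcal D}\frac1n\,\mathbb E\|\hat S-S\|^2,\qquad \mathcal R^*=\inf_{\hat S}\mathcal R(\hat S).\qquad\square$$

By Markov's inequality, the expected fraction of $k$-itemsets whose support is missed by more than $\delta n$ is at most $\mathcal R(\hat S)/(n\delta^2)$. This is a fraction of all $k$-itemsets, not of the frequent ones.

For $a,b\in\mathbb R^d$, write $[a,b]=\frac1d\sum_ia_ib_i$. The *density* of a tuple $a$ is $G(a)=[a,\mathbf 1]$. Given a tolerance $0<\epsilon\le1$, put
$$B=\max_i\frac1{2p_i-1},\qquad K=\frac{2kB}{\epsilon}.$$
The letter $C$ denotes constants that depend at most on the integer $j$. Since $K\ge2$, such constants can be absorbed into powers of $K$.

## 4 Splitting the Error of RE by Order

Define
$$z_{ti}=\frac{y_{ti}-(1-p_i)}{2p_i-1},\qquad w_{ti}=z_{ti}-x_{ti}.$$
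For any fixed dataset, the $w_{ti}$ are independent, with mean 0 and variance $v_i\le B^2$. Also $|w_{ti}|,|z_{ti}|\le B$.

Substituting $y_{ti}=(1-p_i)+(2p_i-1)z_{ti}$ into $\sum_ty_t^I$ shows that the sums $\sum_tz_t^I$ satisfy the recursion that defines RE [18, formula (4)]. Hence
$$S_I^{RE}=\sum_tz_t^I=S_I+\sum_{m=1}^kN_I^{(m)},\qquad N^{(m)}_I=\sum_t\sum_{J\subseteq I,\,|J|=m}w_t^Jx_t^{I\setminus J}.\tag{1}$$
The variables $w_t^J$ with $J\neq\emptyset$ are centered and uncorrelated, so
$$\mathbb E\Big(\sum_{m\le j}N_I^{(m)}\Big)^2=\sum_t\sum_{J\subseteq I,\,1\le|J|\le j}v^Jx_t^{I\setminus J}.\tag{2}$$

**Definition 2** *The **variance up to order $j$** is*
$$\Phi_j(I)=\sum_{J\subseteq I,\,1\le|J|\le j}v^J,\qquad \Phi_j=\operatorname{avg}_I\Phi_j(I).\qquad\square$$

The all-ones dataset maximizes (2). Therefore
$$\mathcal R(S^{RE})=\Phi_k=\operatorname{avg}_I\prod_{i\in I}(1+v_i)-1.$$

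## 5 The PRE Algorithm

For binary $b$, every true tuple satisfies $0\le[x_t,b]\le G(b)$. If $b$ does not depend on the noise, then $[z_t,b]$ is close to $[x_t,b]$. This gives a test that rejects tuples fitted too closely to the noise.

**Definition 3** *A tuple $a\in\{0,1\}^d$ is **plausible** if, for every $t$ and both $b=a$ and $b=\mathbf 1-a$,*
$$-d^{-1/5}\le[z_t,b]\le G(b)+d^{-1/5}.\qquad\square$$

The algorithm PRE (Projected RE) considers nonnegative weights $\nu$ on the plausible tuples, with total weight $n$. Their supports are $S^\nu_I=\sum_a\nu(a)a^I$. It finds weights $\hat\nu$ minimizing
$$\|S^\nu-S^{RE}\|^2+\sum_a\nu(a)\pi(a),\qquad\text{where }\ \pi(a)=k\bar v\,\big(1-G(a)^{k-1}\big),\tag{3}$$
and outputs $S^{PRE}=S^{\hat\nu}$. If no tuple is plausible, it outputs 0. This is a convex quadratic program with at most $2^d$ variables. It does not depend on $j$ or $\epsilon$.

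For the analysis, fix $j<k$ and put
$$L=\sum_{m\le j}N^{(m)},\qquad H=\sum_{m>j}N^{(m)},\qquad H(a)=\operatorname{avg}_I\,a^IH_I.$$

**Proposition 1** *If all tuples of $\mathcal D$ are plausible, then*
$$\|S^{PRE}-S\|^2\le\|L\|^2+\sum_t\pi(x_t)-2\langle S,H\rangle+\sum_a\hat\nu(a)\big(2H(a)-\pi(a)\big).$$

*Proof.* Let $\Delta=S^{PRE}-S$, so that $S^{PRE}-S^{RE}=\Delta-L-H$. The multiplicities of the tuples of $\mathcal D$ are feasible weights. The derivative of (3) at $\hat\nu$ toward these weights is nonnegative, which gives
$$2\|\Delta\|^2\le2\langle\Delta,L\rangle+2\langle\Delta,H\rangle+\sum_t\pi(x_t)-\sum_a\hat\nu(a)\pi(a).$$
Now use $2\langle\Delta,L\rangle\le\|\Delta\|^2+\|L\|^2$ and $\langle\Delta,H\rangle=\sum_a\hat\nu(a)H(a)-\langle S,H\rangle$. ∎

## 6 The Minimax Risk

### 6.1 Lower Bound

**Theorem 1.** *For each $j\ge1$ there is a constant $\kappa_j$ such that the following holds. Let $j\le k\le d$ and $n\ge K^{\kappa_j}d^{j-1}$. Then there is a distribution on datasets under which every estimator satisfies*
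$$\mathbb E(\hat S_I-S_I)^2\ge n\,(\Phi_j(I)-\epsilon)\quad\text{for every $k$-itemset }I.$$
*In particular, $\mathcal R^*\ge\Phi_j-\epsilon$.*

The construction gives every set of at most $j$ items its own unknown interaction, of strength a small multiple of $d^{-(j-1)/2}$. These interactions are weak enough to coexist, but they are large compared with the statistical resolution $n^{-1/2}$.

*Proof.* Set
$$\gamma=\frac{\epsilon}{12jk^{j+1}B^{2j}},\quad s=\gamma(1-\gamma),\quad M=jk^j\Big(\frac{2B^2}s\Big)^j,\quad\tau=\frac{\epsilon}{216M^2},\quad\sigma^2=\frac{\tau^2}{jkd^{j-1}}.$$
Let $\mu$ be the law of a bit that is 0 with probability $\gamma$. For a tuple $x$, put $\xi_i=x_i-(1-\gamma)$.

For every set $J$ with $1\le|J|\le j$, draw an independent $\beta_J\sim N(0,\sigma^2)$. Given $\beta$, draw the tuples independently from
$$P_\beta(x)=\prod_{i=1}^d\mu(x_i)\big(1+\xi_i\psi(f_i)\big),\qquad f_i=\sum_{J:\,\max J=i}\beta_J\,\xi^{J\setminus\{i\}},\tag{4}$$
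where $\psi(u)=\frac12\sin2u$. Since $f_i$ depends only on earlier bits and $\xi_i$ is centered under $\mu$, the $i$-th factor is a conditional law for $x_i$. Write $P'_\beta$ for the law of the randomized tuple $y$.

Fix $I$. Put $c_J=\prod_{i\in J}(1+v_i/s)$ if $J\subseteq I$, and $c_J=0$ otherwise. Then $\sum_Jc_J\le M$. Let $\partial$ denote differentiation with respect to $\beta$ in direction $c$, and define
$$\ell=\partial\log P_\beta(x),\qquad \hat\ell=\partial\log P'_\beta(y)=\mathbb E_\beta[\ell\mid y],\qquad \Psi=\sum_t\hat\ell(y_t)-\frac1{\sigma^2}\sum_Jc_J\beta_J.$$

The variable $\Psi$ is the logarithmic derivative of the joint density of $(\beta,\mathcal D')$. Integrating over $\beta$ gives $\mathbb E[\Psi\mid\mathcal D']=0$. Hence
$$\mathbb E(\hat S_I-S_I)^2\ge2\,\mathbb E[(\hat S_I-S_I)\Psi]-\mathbb E\Psi^2=-2\,\mathbb E[S_I\Psi]-\mathbb E\Psi^2.$$
Given $\beta$, the tuples are independent and $\mathbb E_\beta\hat\ell=0$. Together with Gaussian integration by parts, this gives
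$$\mathbb E[S_I\Psi]=n\,\mathbb E[x^I\hat\ell]-n\,\mathbb E[x^I\ell],\qquad \mathbb E\Psi^2=n\,\mathbb E\hat\ell^2+\sigma^{-2}\sum_Jc_J^2.$$
With $F=2x^I(\ell-\hat\ell)-\hat\ell^2$, we obtain
$$\frac1n\mathbb E(\hat S_I-S_I)^2\ge\mathbb EF-\frac{M^2}{n\sigma^2}.\tag{5}$$

**Proposition 2** $\ \mathbb EF\ge\Phi_j(I)-2\epsilon/3$.

This is proved in Appendix A. Both $M$ and $1/\tau$ are at most $K^C$, so the last term of (5) is at most $\epsilon/3$ when $\kappa_j$ is large enough. The distribution of the dataset does not depend on $I$, so averaging over $I$ bounds $\mathcal R^*$. ∎

### 6.2 Upper Bound

**Theorem 2.** *For each $j\ge1$ there is a constant $\kappa_j$ such that, if $j<k\le d$ and $n\le d^j/K^{\kappa_j}$, then*
$$\mathcal R(S^{PRE})\le\Phi_j+\epsilon.$$

The proof shows two things about the penalty $\pi$. It is large enough to cancel the correlation of any plausible tuple with the high-order noise. It is also small enough to be paid for by the variance that zeros in the data remove from (2). The first statement is proved in Appendix C.

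**Proposition 3** *Under the assumptions of Theorem 2, for every dataset, the following holds with probability at least $1-e^{-\sqrt d}$. All tuples of $\mathcal D$ are plausible, and $2H(a)\le\pi(a)+\epsilon/2$ for every plausible $a$.*

*Proof of Theorem 2.* We have $\mathbb E\langle S,H\rangle=0$. We always have $|\langle S,H\rangle|\le n^2(2B)^k$ and $\|S^{PRE}-S\|^2\le n^2$. Propositions 1 and 3 therefore give
$$\mathbb E\|S^{PRE}-S\|^2\le\mathbb E\|L\|^2+\sum_t\pi(x_t)+\frac{n\epsilon}2+3n^2(2B)^ke^{-\sqrt d}.\tag{6}$$

In (2), bound $x_t^{I\setminus J}$ by 1 whenever $|J|\ge2$. This yields
$$\mathbb E\|L\|^2\le n\Phi_j-\sum_t\operatorname{avg}_I\sum_{i\in I}v_i\big(1-x_t^{I\setminus\{i\}}\big).$$
Conditionally on $i\in I$, the set $I\setminus\{i\}$ is a uniform $(k-1)$-subset of the other items. The density of $x_t$ on those items is at most $\min\{1,G(x_t)+1/(d-1)\}$. So $x_t^{I\setminus\{i\}}=1$ with probability at most $G(x_t)^{k-1}+k/d$. Since $\operatorname{avg}_I\sum_{i\in I}v_i=k\bar v$, it follows that
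$$\mathbb E\|L\|^2+\sum_t\pi(x_t)\le n\Phi_j+\frac{nk^2\bar v}d.\tag{7}$$

The assumption implies $n\le d^j$ and $d\ge K^{\kappa_j/j}$. For large $\kappa_j$, the last terms of (6) and (7) are each at most $n\epsilon/4$. ∎

### 6.3 Consequences

**Corollary 1** *Let $d\to\infty$, $kB=d^{o(1)}$, and $n=d^{\alpha+o(1)}$ for a fixed non-integer $\alpha>0$. Then*
$$\mathcal R^*=\sum_{m=1}^{\lceil\alpha\rceil}\binom km\bar v^{\,m}+o(1).$$

*Proof.* Take $j=\min\{\lceil\alpha\rceil,k\}$ and any fixed $\epsilon$. For large $d$, Theorem 1 gives $\mathcal R^*\ge\Phi_j-\epsilon$. Theorem 2, or RE itself when $j=k$, gives $\mathcal R^*\le\Phi_j+\epsilon$. Finally, $\Phi_j=\sum_{m=1}^{j}\binom km\operatorname{avg}_{|J|=m}v^J$. Sampling $J$ with replacement turns the $m$-th average into $\bar v^m$ and changes it by at most $m^2B^{2m}/d$. ∎

The theorems also locate the point at which RE becomes optimal. Fix $k\ge2$, and keep $B$ and $1/\bar v$ bounded. Then RE is asymptotically minimax if $n/d^{k-1}\to\infty$, and it is not if $n/d^{k-1}\to0$.

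Table 1 evaluates the limits for the three settings of factors in [18]. We take $k=9$, the largest frequent itemset size in its experiments. These are limits as $d\to\infty$; our constants do not certify them at the dataset sizes of [18].

Table 1: Limiting risks for $k=9$

| Setting | Shares of factors 0.7, 0.8, 0.9 | $\mathcal R^*$, $0<\alpha<1$ | $\mathcal R^*$, $1<\alpha<2$ | $\mathcal R^*$, $2<\alpha<3$ | RE |
|---|---|---|---|---|---|
| S1 | 1, 0, 0 | 11.8 | 73.8 | 264 | 1890 |
| S2 | 0.25, 0.5, 0.25 | 5.27 | 17.6 | 34.5 | 62.3 |
| S3 | 0.1, 0.1, 0.8 | 2.59 | 5.58 | 7.59 | 8.77 |

Non-uniform factors help the best estimator, but much less than they help RE. Moving from S1 to S3 divides the risk of RE by about 216. For $1<\alpha<2$, it divides the minimax risk by about 13.

## 7 A Polynomial-Time Variant

Fix $j$ and let $q=2j$. For an $n\times d$ matrix $A$ with rows $a_t$, define
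$$\|A\|_\square=\Big(\sum_{t,u}[a_t,a_u]^q\Big)^{1/(2q)}.$$
Up to scaling, this is the graph norm of the complete bipartite graph with parts of sizes 2 and $q$ [10]. Let $X,Z,W$ be the matrices with rows $x_t,z_t,w_t$.

The algorithm TRE (Truncated RE) first finds $\hat X\in[0,1]^{n\times d}$ that minimizes $\|Z-\hat X\|_\square$ to within an additive error of 1. It then expands RE around $\hat X$ and drops the high orders:
$$S_I^{TRE}=\sum_t\sum_{J\subseteq I,\,|J|<q}(z_t-\hat x_t)^J\,\hat x_t^{I\setminus J}.\tag{8}$$

**Theorem 3.** *For fixed $j\ge1$, TRE uses $O(n^3d)$ real arithmetic operations for preprocessing and $O(nk)$ per itemset. For all $n$ and all $k\le\sqrt d$,*
$$\mathcal R(S^{TRE})\le C\,(kB)^{4j}\Big(1+\frac n{d^j}\Big).$$

The proof is in Appendix D. The same matrix $\hat X$ serves every $k$.

## 8 Conclusion and Future Direction

For the squared error averaged over all $k$-itemsets, the minimax risk is a partial sum of the variance formula of RE. In the range of our theorems, one more term becomes unavoidable each time $n$ passes a power of $d$, until RE becomes optimal beyond $d^{k-1}$.

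Three questions remain. When $n$ is comparable to $d^j$, our results only place the risk asymptotically between $\Phi_j$ and $\Phi_{j+1}$. We do not know whether the exact risk can be attained in polynomial time. It would also be useful to have a matching upper bound when the average is taken over frequent itemsets only.

# Appendix

## A Proof for Proposition 2

We compare $P_\beta$ with a law under which the items of $I$ are independent. Let $\tilde\beta$ be $\beta$ with all coordinates $J$ that meet $I$ set to zero, and let $\tilde f_i$ be the corresponding functions in (4). Under $P_{\tilde\beta}$, the bits in $I$ have law $\mu$, and are independent of each other and of the remaining bits.

**Distance between the laws.** The coefficients $\beta_J$ with $\max J=i$ are independent of the bits preceding bit $i$. Each item lies in at most $jd^{j-1}$ of the sets $J$, and $|\xi_i|\le1$. Therefore
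$$\mathbb Ef_i^2\le\tau^2,\qquad\sum_i\mathbb E(f_i-\tilde f_i)^2\le\tau^2.\tag{9}$$
The Kullback–Leibler divergence between the two conditional laws of bit $i$ is at most their chi-square divergence, which is
$$\mathbb E_\mu\frac{\xi_i^2\,(\psi(f_i)-\psi(\tilde f_i))^2}{1+\xi_i\psi(\tilde f_i)}\le2s(f_i-\tilde f_i)^2\le(f_i-\tilde f_i)^2.$$
The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbb E\,d_{TV}(P_\beta,P_{\tilde\beta})\le\tau.\tag{10}$$
The same bound holds for the joint laws of $(x,y)$.

**Replacing the scores.** Let $\ell_0=\sum_Jc_J\xi^J$ and $\hat\ell_0=\mathbb E_{\tilde\beta}[\ell_0\mid y]$. Both are bounded by $M$ in absolute value. For $i=\max J$,
$$\frac{\partial\log P_\beta}{\partial\beta_J}=\frac{\xi^J\psi'(f_i)}{1+\xi_i\psi(f_i)}.$$
This has absolute value at most 2. It differs from $\xi^J$ by at most $6|f_i|$, because $|\psi(u)|\le|u|$ and $|\psi'(u)-1|\le2|u|$. Thus $|\ell|,|\hat\ell|\le2M$, and (9) gives $\mathbb E|\ell-\ell_0|\le6M\tau$.

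For fixed $\beta$, let $g(y)$ be the sign of $\mathbb E_\beta[\ell_0\mid y]-\hat\ell_0$. The variable $g(y)(\ell_0-\hat\ell_0)$ is bounded by $2M$ and has mean zero under $\tilde\beta$. By (10),
$$\mathbb E\big|\mathbb E_\beta[\ell_0\mid y]-\hat\ell_0\big|\le4M\tau.$$
Hence $\mathbb E|\hat\ell-\hat\ell_0|\le10M\tau$.

Put $F_0=2x^I(\ell_0-\hat\ell_0)-\hat\ell_0^2$. The preceding bounds give $\mathbb E|F-F_0|\le62M^2\tau$ and $|F_0|\le5M^2$. Using (10) once more,
$$\mathbb EF\ge\mathbb E\,\mathbb E_{\tilde\beta}F_0-72M^2\tau=\mathbb E\,\mathbb E_{\tilde\beta}F_0-\epsilon/3.\tag{11}$$

**The independent case.** Since $y_i$ takes two values, conditioning on it is linear regression. So, for $i\in I$,
$$\mathbb E_{\tilde\beta}[\xi_i\mid y]=\frac{s}{s+v_i}(\xi_i+w_i).$$
By the choice of $c$, we get $\hat\ell_0=\sum_J(\xi+w)^J$. Here and below, the sums run over $J\subseteq I$ with $1\le|J|\le j$. Write $l_J=(1-\gamma)^{k-|J|}$ and $V_J=\prod_{i\in J}(s+v_i)$. Independence gives
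$$\mathbb E_{\tilde\beta}[x^I\ell_0]=\sum_Jl_JV_J,\qquad\mathbb E_{\tilde\beta}[x^I\hat\ell_0]=\sum_Jl_Js^{|J|},\qquad\mathbb E_{\tilde\beta}\hat\ell_0^2=\sum_JV_J.$$
Consequently,
$$\mathbb E_{\tilde\beta}F_0=\sum_J\big((2l_J-1)V_J-2l_Js^{|J|}\big)\ge\sum_J\big((1-2k\gamma)v^J-2\gamma\big)\ge\Phi_j(I)-\epsilon/3.$$
The last step uses that there are at most $jk^j$ terms and that $v^J\le B^{2j}$. Together with (11), this proves the proposition. ∎

## B Averaging a Product over Itemsets

Inequalities of the following kind are known; see [16]. We include a proof of the form we need.

**Lemma 1.** *Let $c\in\mathbb C^d$ have mean $\bar c$. Suppose that $|\bar c|\le1+1/k$, $\max_i|c_i|\le\rho$ and $k\rho\le\sqrt d$. Then $|\operatorname{avg}_Ic^I-\bar c^{\,k}|\le Ck^2\rho^2/d$, with $C$ absolute.*

*Proof.* Put $\zeta_i=c_i-\bar c$, so that $\sum\zeta_i=0$ and $\sum|\zeta_i|^2\le d\rho^2$. Let $e_m$ be the $m$-th elementary symmetric polynomial of $\zeta$. Then $e_1=0$ and
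$$\operatorname{avg}_Ic^I=\sum_{m=0}^k\binom km\bar c^{\,k-m}\,e_m\Big/\binom dm.$$
From $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$ we get $|\prod_i(1+\lambda\zeta_i)|\le\exp(|\lambda|^2d\rho^2/2)$. Cauchy's estimate on the circle $|\lambda|^2=m/(d\rho^2)$ gives $|e_m|\le(ed\rho^2/m)^{m/2}$. Since $\binom dm\ge(d/m)^m$, the terms with $m\ge2$ have total absolute value at most
$$e\sum_{m\ge2}\frac{(em)^{m/2}}{m!}\Big(\frac{k\rho}{\sqrt d}\Big)^m\le\frac{Ck^2\rho^2}d.\qquad∎$$

## C Proof for Proposition 3

Let $\eta=K^{-\kappa}$. We first choose $\kappa$ large in terms of $j$, and then $\kappa_j$ large in terms of $\kappa$ and $j$. Recall that $d\ge K^{\kappa_j/j}$ and $n\le d^j$. In particular, we may assume
$$\max\{d^{-1/5},\,2B/\sqrt d\}\le\eta\le1/(4k).$$

Put $r=n$ if $j=1$, and $r=\lceil3B^2/\eta^2\rceil$ if $j\ge2$. Let $\mathcal T$ be the family of subsets of $\{1,\dots,n\}$ of size at most $r$. Then $|\mathcal T|\le\min\{2^n,(n+1)^r\}$. In both cases, the choice of $\kappa_j$ makes $(r+\log|\mathcal T|)/d$ smaller than any prescribed power of $1/K$.

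**Step 1: the noise matrix.** With probability at least $1-\frac12e^{-\sqrt d}$, all tuples of $\mathcal D$ are plausible, and for all $T\in\mathcal T$ and $b\in\mathbb R^d$,
$$\sum_{t\in T}[w_t,\mathbf 1]^2\le\eta^2,\qquad\sum_{t\in T}[w_t,b]^2\le(\bar v+\eta)[b,b].\tag{12}$$

To see this, note that for fixed binary $b$, Hoeffding's inequality gives
$$\Pr\big(|[w_t,b]|>u\big)\le2e^{-du^2/(2B^2)}.\tag{13}$$
So some tuple of $\mathcal D$ is implausible with probability at most $4n^2\exp(-d^{3/5}/(2B^2))$.

Next fix $T$ and a unit vector $\omega\in\mathbb R^T$, and let $\zeta=\sum_{t\in T}\omega_tw_t$. Its coordinates are independent and centered, have variances $v_i$, and satisfy $\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2B^2/2}$. The Hoeffding and Bernstein inequalities [17, Chapter 2] give
$$\Pr\Big(|[\zeta,\mathbf 1]|>\eta/2\ \text{ or }\ |[\zeta,\zeta]-\bar v|>\eta/2\Big)\le4e^{-d\eta^2/(CB^4)}.$$
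Take a union bound over $T\in\mathcal T$ and over a $1/4$-net of the unit sphere with at most $9^r$ points. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net. Hence $|[\zeta,\mathbf 1]|\le\eta$ and $[\zeta,\zeta]\le\bar v+\eta$ for all $T$ and $\omega$, which implies (12) by Cauchy–Schwarz. Our choice of parameters makes the total failure probability at most $\frac12e^{-\sqrt d}$.

**Step 2: the contribution of one tuple.** For binary $a$, put $Q_t=[x_t,a]$ and $A_t=[w_t,a]$. Write
$$g(\lambda)=\operatorname{avg}_I\,a^I(x_t+\lambda w_t)^I=\sum_mg_m\lambda^m,\qquad h_t=\sum_{m>j}g_m.$$
Then $H(a)=\sum_th_t$ and $|h_t|\le(2B)^k$. For fixed $a$, the $h_t$ are independent and centered.

Let $\theta_t=k|A_t|+2kB/\sqrt d$, and suppose that $\theta_t\le1/2$. On the circle $|\lambda|=1/\theta_t$, Lemma 1 applies to $c_i=a_i(x_{ti}+\lambda w_{ti})$ with $\rho=2B/\theta_t$. It gives $|g(\lambda)|\le C$. By Cauchy's estimate, $|g_m|\le C\theta_t^m$. Thus
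$$|h_t|\le C\theta_t^{\,j+1}\quad\text{if }\theta_t\le1/2.\tag{14}$$

Now suppose instead that $a$ is plausible. Then $|Q_t+A_t|=|[z_t,a]|\le1+1/k$, and Lemma 1 gives $|g(1)-(Q_t+A_t)^k|\le Ck^2B^2/d$. On the circle $|\lambda|=1/(kB)$, it gives $|g(\lambda)-(Q_t+\lambda A_t)^k|\le Ck^2/d$. Apply Cauchy's estimate to the coefficients of order at most $j$ of this difference. Since $h_t=g(1)-\sum_{m\le j}g_m$, we obtain
$$h_t\le\sum_{m>j}\binom kmA_t^mQ_t^{k-m}+\frac{C(kB)^{j+2}}d\quad\text{if $a$ is plausible}.\tag{15}$$

**Step 3: small correlations.** This step is needed only for $j\ge2$. Put $\tilde h_t=h_t\,1\{|A_t|\le\eta\}$. We claim that, with probability at least $1-e^{-d}$,
$$\sum_t\tilde h_t\le\epsilon/8\quad\text{for every }a\in\{0,1\}^d.\tag{16}$$

Fix $a$ and let $U_t=2+\sqrt d\,|A_t|/B$, so that $\theta_t=kBU_t/\sqrt d$. By (13), $\mathbb E[U_t^{2j+2}e^{U_t^2/8}]\le C$. If $|A_t|\le\eta$, then $\theta_t\le2k\eta\le1/2$. Since $j\ge2$, (14) gives both
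$$|\tilde h_t|\le C\Big(\frac{kBU_t}{\sqrt d}\Big)^{j+1}\qquad\text{and}\qquad|\tilde h_t|\le\frac{C\eta k^3B^2U_t^2}d.$$

Take $\lambda=32d/\epsilon$. For large $\kappa$, the second bound implies $\lambda|\tilde h_t|\le U_t^2/8$. The first bound and the inequality $e^u\le1+u+u^2e^{|u|}$ now give
$$\log\mathbb E\exp\Big(\lambda\sum_t\tilde h_t\Big)\le\lambda\sum_t\mathbb E\tilde h_t+\frac{C(kB)^{2j+2}}{\epsilon^2}\cdot\frac n{d^j}\cdot d.$$
The second term is at most $d$ by the assumption on $n$. Since $\mathbb Eh_t=0$, we have $|\mathbb E\tilde h_t|\le2(2B)^ke^{-d\eta^2/(2B^2)}$, so the first term is also at most $d$. By Markov's inequality, (16) fails for this $a$ with probability at most $e^{2d-4d}$. A union bound over the $2^d$ tuples proves the claim.

**Step 4: the remaining correlations.** Assume the events of Steps 1 and 3, which hold together with probability at least $1-e^{-\sqrt d}$. Let $a$ be plausible and write $G=G(a)$.

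If $j=1$, let $T=\{1,\dots,n\}$. If $j\ge2$, let $T=\{t:|A_t|>\eta\}$. In both cases $|T|\le r$. Indeed, in the second case, $r$ elements of $T$ would give $\sum A_t^2>3B^2$, contradicting (12).

Since $A_t=[w_t,\mathbf 1]-[w_t,\mathbf 1-a]$, (12) gives
$$\sum_{t\in T}A_t^2\le\Big(\eta+\sqrt{(\bar v+\eta)(1-G)}\Big)^2\le\bar v(1-G)+5B\eta.\tag{17}$$
We can also write $A_t=[w_t,\mathbf 1]-[z_t,\mathbf 1-a]+[x_t,\mathbf 1-a]$. Plausibility and (12) then give $|A_t|\le1-G+2\eta$. Plausibility also shows that both $Q_t$ and $Q_t+A_t$ lie in $[-\eta,G+\eta]$.

The sum in (15) is the remainder after order $j$ in the Taylor expansion of $u^k$ at $Q_t$, evaluated at $Q_t+A_t$. By Lagrange's formula, it is at most
$$\binom k{j+1}(G+\eta)^{k-j-1}(1-G+2\eta)^{j-1}A_t^2.$$
Sum over $T$ using (17), and use (16) for the indices outside $T$. This gives
$$H(a)\le\bar v\binom k{j+1}G^{k-1-j}(1-G)^j+C(kB)^{j+2}\Big(\eta+\frac rd\Big)+\frac\epsilon8.$$
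The middle term is at most $\epsilon/8$ by the choice of $\kappa$ and $\kappa_j$. Finally,
$$2\binom k{j+1}G^{k-1-j}(1-G)^j=\frac{2k}{j+1}\binom{k-1}jG^{k-1-j}(1-G)^j\le k\,(1-G^{k-1}).$$
The inequality holds because $j\ge1$, and the probability that a binomial variable equals $j$ is at most the probability that it is nonzero. Hence $2H(a)\le\pi(a)+\epsilon/2$. ∎

## D Proof for Theorem 3

**The norm and the running time.** For matrices $A,A'$, the Cauchy–Schwarz inequality applied to $\sum_ta_t^{\otimes q}$ and $\sum_u(a'_u)^{\otimes q}$ gives
$$\sum_{t,u}[a_t,a'_u]^q\le\|A\|_\square^q\,\|A'\|_\square^q.$$
Since $q$ is even, Minkowski's inequality in $\ell_q$ yields $\|A+A'\|_\square^2\le(\|A\|_\square+\|A'\|_\square)^2$. So $\|\cdot\|_\square$ is a norm.

It is bounded by $d^{-1/2}$ times the Frobenius norm, and $[0,1]^{n\times d}$ has Frobenius diameter $\sqrt{nd}$. Projected subgradient descent therefore reaches additive error 1 in $O(n)$ steps, each costing $O(n^2d)$ operations. The $t$-th term of (8) is the sum of the first $q$ coefficients of $\prod_{i\in I}(\hat x_{ti}+\lambda(z_{ti}-\hat x_{ti}))$, and costs $O(kq)$ operations.

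**The error.** Denote the right side of (8), as a function of $\hat X$, by $\Gamma(\hat X)$. By (1) and (2),
$$\mathbb E\|\Gamma(X)-S\|^2\le n\Phi_{q-1}\le Cn(kB)^{2q}.\tag{18}$$
If $k<q$, then $\Gamma(\hat X)=\Gamma(X)=S^{RE}$ and we are done. Assume $k\ge q$.

Put $\Delta=\hat X-X$, $X^\lambda=X+\lambda\Delta$ and $W^\lambda=Z-X^\lambda$ for $0\le\lambda\le1$. With $R=\|W\|_\square+1$, the choice of $\hat X$ gives $\|W^\lambda\|_\square\le R$ and $\|\Delta\|_\square\le2R$. On differentiating (8), the terms telescope:
$$\frac{d}{d\lambda}\Gamma(X^\lambda)_I=\sum_{i\in I}\ \sum_{\substack{J\subseteq I\setminus\{i\}\\|J|=q-1}}\ \sum_t\Delta_{ti}\,(w^\lambda_t)^J\,(x_t^\lambda)^{I\setminus(J\cup\{i\})}.$$

List $I$ as a sequence of $k$ items. There are at most $k^q$ choices for the positions of $i$ and $J$. For each choice, the inner sum is defined on all $d^k$ sequences, including those with repetitions. Its mean square over these sequences is
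$$\sum_{t,u}[\Delta_t,\Delta_u]\,[w_t^\lambda,w_u^\lambda]^{q-1}\,[x_t^\lambda,x_u^\lambda]^{k-q}\le\|\Delta\|_\square^2\,\|W^\lambda\|_\square^{2q-2}\le4R^{2q},$$
by Hölder's inequality and $0\le[x_t^\lambda,x_u^\lambda]\le1$. Since $k^2\le d$, at least half of the sequences have no repetition. The triangle inequality and integration over $\lambda$ give
$$\|\Gamma(\hat X)-\Gamma(X)\|^2\le8k^{2q}R^{2q}.\tag{19}$$

Finally, $[w_t,w_t]\le B^2$. For $t\ne u$, Hoeffding's inequality gives $\mathbb E[w_t,w_u]^q\le CB^{2q}d^{-j}$. Hence $\mathbb ER^{2q}\le CB^{2q}(n+n^2/d^j)$. Combining this with (18) and (19), and recalling that $2q=4j$, proves the theorem. ∎
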